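# The Optimal Rate of Convex Agnostic Federated Learning for Every Target Set and Participation Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic federated learning trains one model against a set $\Lambda$ of mixtures of $p$ domains. Mohri, Sivek and Suresh proved a $1/\sqrt T$ convergence bound for convex losses. We determine the best possible coefficient in such a bound, up to a universal constant, for every $\Lambda$ and every convex constraint on how the server samples domains. It is the sum of two terms: a max-min version of their skewness, and the Gaussian width of $\Lambda$ under the best admissible sampling distribution. The lower bounds hold against adaptive learners that see their samples in full. The upper bound holds for all $T$, with no additional factor depending on $p$. We also give an efficient algorithm with the same asymptotic rate, and a natural target set on which the usual sampling rules lose a factor polynomial in $p$.

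## 1 Motivation

In the *agnostic federated learning* (AFL) framework of Mohri, Sivek and Suresh (2019), the test distribution is an unknown mixture $\sum_k\lambda_k\mathcal D_k$ of $p$ domains, with $\lambda$ in a known subset $\Lambda$ of the simplex $\Delta_p$. The set $\Lambda$ is arbitrary, so it can express what is known about deployment.

Consider convex $G$-Lipschitz losses with values in $[0,M]$ and parameters of norm at most $R$. After $T$ steps, the algorithm Stochastic-AFL of that paper has error

$$O\left(\frac{GR+MpR_\Lambda}{\sqrt T}\right),\qquad R_\Lambda=\max_{\lambda\in\Lambda}\|\lambda\|_2. \tag{1}$$

How far can the numerator be reduced? Which domains should the server sample? And what changes when some clients are seldom available, so that the server can only use sampling distributions from a set $Q$?

We show that the optimal numerator is, up to a universal constant,

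$$GR\,\sup_{\lambda\in\Lambda}\,\min_{q\in Q}\sqrt{\sum_k\frac{\lambda_k^2}{q_k}}\;+\;M\,\inf_{q\in Q}\,\mathbb E\max_{\lambda\in\Lambda}\sum_k\frac{\lambda_kZ_k}{\sqrt{q_k}}, \tag{2}$$

where $Z$ is a standard Gaussian vector. The first term is the cost of estimating gradients. There, $q$ is chosen after $\lambda$, because the server can adapt its sampling to the current mixture. The second term is the cost of comparing losses across domains. There, $q$ is chosen first: adaptivity gains at most a constant factor, whatever the shape of $\Lambda$.

Section 2 reviews earlier work, and Section 3 states the model and the main theorem. Section 4 proves the lower bounds and Section 5 the upper bounds. Sections 6 and 7 give examples and extensions.

## 2 Related work

The case $\Lambda=Q=\Delta_p$ is known as group distributionally robust optimization. Bounds of order $\sqrt{p\log p/T}$ follow from stochastic mirror descent or bandit algorithms (Nemirovski et al., 2009; Carmon and Hausler, 2022; Haghtalab et al., 2022; Soma et al., 2022; Zhang et al., 2023). Zhang et al. also obtain $\sqrt{p\log(p/k)/T}$ for the average of the $k$ worst domains.

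The closest lower bound is $\Omega((GR+M\sqrt p)/\sqrt T)$, due to Soma et al. (2022). They formulate the problem for general sets, but their lower bound is for the simplex. Bai et al. (2026) still use these bounds as the benchmark. Like that of Soma et al., our main construction uses linear losses with opposing slopes. We choose the slopes from the geometry of $\Lambda$ and $Q$, and need no symmetry.

The role of the second moment of importance weights is well known (Cortes et al., 2010). Eldowa et al. (2024) use a related chi-squared capacity for bandits with a restricted set of mixtures. Gaussian widths minimized over sampling designs appear in pure exploration for linear bandits (Katz-Samuels et al., 2020). In that setting the width governs non-adaptive designs, and adaptivity can gain a polynomial factor (Maiti et al., 2026). Theorem 5 rules out such a gain in the width term of AFL.

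Our first algorithm combines trees of experts (Cesa-Bianchi and Lugosi, 1999; Gaillard and Gerchinovitz, 2015) with the influence function of Catoni (2012). Bartl and Mendelson (2025) combine chaining with robust means for offline estimation. Our second algorithm builds on Gaussian smoothing (Abernethy et al., 2014) and random playout (Rakhlin et al., 2012).

## 3 Learning scenario

### 3.1 Sampling protocol

Let $\Lambda,Q\subseteq\Delta_p$ be nonempty, compact and convex. Convexity of $\Lambda$ is no restriction, since taking its convex hull does not change the objective. We assume that the set $Q_+$ of strictly positive vectors in $Q$ is nonempty.

An instance consists of:

- a compact convex set $\mathcal W$, in any dimension, whose points have Euclidean norm at most $R$;
- a loss $\ell(w,z)\in[0,M]$, convex in $w\in\mathcal W$, with subgradients of norm at most $G$;
- distributions $\mathcal D_1,\dots,\mathcal D_p$.

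Write

$$L_k(w)=\mathbb E_{z\sim\mathcal D_k}\ell(w,z),\qquad L(w,\lambda)=\sum_k\lambda_kL_k(w),\qquad F(w)=\max_{\lambda\in\Lambda}L(w,\lambda).$$

The learner knows everything except the distributions. In round $t=1,\dots,T$, it chooses $q_t\in Q$ using the past and its own randomness. It then observes a domain $K_t\sim q_t$ and a sample $z_t\sim\mathcal D_{K_t}$. Finally, it returns $\hat w\in\mathcal W$. The minimax error is

$$\mathcal E_T=\sup_{\mathcal W,\ell}\ \inf_{\text{learner}}\ \sup_{\mathcal D_1,\dots,\mathcal D_p}\mathbb E\Big[F(\hat w)-\min_{\mathcal W}F\Big].$$

The choice $Q=\Delta_p$ is on-demand sampling, which is how Stochastic-AFL accesses its empirical distributions. A singleton $Q=\{\bar m\}$ describes fixed participation rates. Intermediate sets arise, for example, when the server picks one domain from a random set of available ones.

### 3.2 Skewness and width

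The skewness of Mohri et al. is $\mathfrak s(\lambda\|q)=\sum_k\lambda_k^2/q_k=1+\chi^2(\lambda\|q)$, with $0/0=0$. Let $h(x)=\max_{\lambda\in\Lambda}\langle\lambda,x\rangle$. Products and scalar functions of vectors are taken coordinatewise. Define

$$\mathfrak s_*=\sup_{\lambda\in\Lambda}\min_{q\in Q}\mathfrak s(\lambda\|q),\qquad \omega(q)=\mathbb E\,h(Z/\sqrt q),\qquad \omega_*=\inf_{q\in Q_+}\omega(q).$$

Note that $\mathfrak s_*\ge1$. Let $H=\min_{q\in Q_+}\sum_k1/q_k$, and let $q^\circ$ attain this minimum. If $Q$ contains the uniform distribution, then $H=p^2$. Throughout, $C$ denotes a universal constant that may change between occurrences, and $\asymp$ denotes equality up to universal factors.

**Theorem 1.** *Let $\Gamma=GR\sqrt{\mathfrak s_*}+M\omega_*$ and $\kappa=\max\{GR/M,\,M/(GR)\}$. For every $\Lambda$ and $Q$,*

$$\mathcal E_T\le\frac{C\,\Gamma}{\sqrt T}\quad\text{for all }T\ge1,\qquad\qquad \mathcal E_T\ge\frac{\Gamma}{9\sqrt T}\quad\text{for all }T\ge C\kappa^2H.$$

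*In particular, $\sup_T\sqrt T\,\mathcal E_T\asymp\liminf_{T\to\infty}\sqrt T\,\mathcal E_T\asymp\Gamma$.*

The lower bound follows from Theorem 5 with $\delta=1/20$ and Theorem 6, since $\max\{a/5,b/4\}\ge(a+b)/9$. The upper bound is Theorem 8. Section 7.3 shows that a threshold of order $H$ is necessary in general.

We will use two standard facts. For $\sigma\in(0,\infty)^p$, put $g(\sigma)=\mathbb E\,h(\sigma Z)$. Given $\lambda_0\in\Lambda$, put $h_0(x)=h(x)-\langle\lambda_0,x\rangle$. The function $h_0$ is nonnegative and subadditive.

**Lemma 2.**

*(a) If $\varepsilon$ is a vector of independent uniform signs and $|a_k|\le|b_k|$ for all $k$, then $\mathbb E\,h(a\varepsilon)\le\mathbb E\,h(b\varepsilon)$. The same holds for $h_0$. In particular, $g$ is nondecreasing in each coordinate.*

*(b) For all $\lambda,\lambda_0\in\Lambda$, we have $\|\sigma(\lambda-\lambda_0)\|_2\le\sqrt{2\pi}\,g(\sigma)$ and $\mathbb E\,h_0(\sigma Z)^2\le9g(\sigma)^2$.*

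**Proof.** The function $a\mapsto\mathbb E\,h(a\varepsilon)=\mathbb E\,h_0(a\varepsilon)$ is convex and even in each coordinate, which gives (a). Next,

$$g(\sigma)=\mathbb E\,h_0(\sigma Z)\ge\mathbb E\langle\lambda-\lambda_0,\sigma Z\rangle_+=\|\sigma(\lambda-\lambda_0)\|_2/\sqrt{2\pi}.$$

Thus $z\mapsto h_0(\sigma z)$ is $\sqrt{2\pi}\,g(\sigma)$-Lipschitz. By the Gaussian Poincaré inequality, its second moment is at most $(1+2\pi)g(\sigma)^2$. ∎

By (b), $\omega_*=0$ only if $\Lambda$ is a single point, and then $\omega$ vanishes identically. Hence, for every $\delta>0$, some $q\in Q_+$ satisfies $\omega(q)\le(1+\delta)\omega_*$.

## 4 Lower bounds

Let $T_k$ be the number of samples from domain $k$. Both proofs draw the distributions from a prior. They use the participation constraint only through the fact that $\bar q=(\mathbb ET_k/T)_k$ lies in $Q$. They therefore also cover deterministic schedules, including fixed sample sizes.

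### 4.1 The width term

We construct a problem in which a good model must cancel an unknown vector of loss offsets. An adaptive learner can make its uncertainty about these offsets very uneven. We therefore need one linear lower bound on its error that is valid for every possible posterior.

The first ingredient is a one-dimensional form of the contraction theorem of Caffarelli (2000). We include a proof.

**Lemma 3.** *Let $\pi=e^{-V}$ be a probability density on $\mathbb R$, with $V$ twice continuously differentiable and $V''\le a$, where $a>0$. The increasing map $\tau$ that transports $N(0,1)$ to $\pi$ satisfies $\tau'\ge1/\sqrt a$.*

**Proof.** By scaling, assume $a=1$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Fix $z$, and set $x=\tau(z)$ and $y=V'(x)$. Taylor's formula gives $\pi(x+t)\ge\pi(x)\varphi(y+t)/\varphi(y)$. Integrating over $t<0$ and over $t>0$ yields

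$$\Phi(z)\ge\pi(x)\frac{\Phi(y)}{\varphi(y)},\qquad \Phi(-z)\ge\pi(x)\frac{\Phi(-y)}{\varphi(-y)}.$$

The ratio $\Phi/\varphi$ is increasing. Using the first inequality if $y\ge z$ and the second otherwise, we get $\pi(x)\le\varphi(z)$. Hence $\tau'(z)=\varphi(z)/\pi(x)\ge1$. ∎

**Lemma 4.** *Let $Q'\subseteq Q_+$ be nonempty, compact and convex. There exist $\lambda_0\in\Lambda$ and $c\in[0,\infty)^p$ with the following properties.*

*(i) For every $q\in Q'$, $\sum_kc_k/\sqrt{q_k}\ge\omega_*$.*

*(ii) Let $\theta_1,\dots,\theta_p$ be independent and integrable, with densities as in Lemma 3 for constants $a_1,\dots,a_p$. Then, for every $x\in\mathbb R^p$,*

$$\mathbb E\,h_0(\theta-x)\ge\sum_k\frac{c_k}{\sqrt{a_k}}.$$

**Proof.** Let $q^*$ minimize $\omega$ on $Q'$, and put $\sigma^*=1/\sqrt{q^*}$. The convex function $h$ is differentiable almost everywhere, so $Y=\nabla h(\sigma^*Z)\in\Lambda$ is defined almost surely. Set

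$$\lambda_0=\mathbb EY,\qquad c_k=\mathbb E[Y_kZ_k].$$

By convexity, $Y_k$ is nondecreasing in $Z_k$ when the other coordinates are fixed. Conditioning on those coordinates and applying Chebyshev's association inequality gives

$$\operatorname{Cov}(Y_k,f(Z_k))\ge0\quad\text{for every nondecreasing integrable }f. \tag{3}$$

In particular, $c_k\ge0$.

We have $g(\sigma^*)=\langle c,\sigma^*\rangle$. By dominated convergence, $g$ is differentiable at $\sigma^*$ with gradient $c$. Thus the convex function $\psi(q)=\sum_kc_k/\sqrt{q_k}$ has the same value and gradient at $q^*$ as $\omega$. First-order optimality of $q^*$ gives $\psi(q)\ge\psi(q^*)\ge\omega_*$ on $Q'$. This proves (i).

For (ii), use Lemma 3 to write $\theta_k=\tau_k(Z_k)$, with $\tau_k(z)-z/\sqrt{a_k}$ nondecreasing. Since $Y\in\Lambda$ and $\mathbb EY=\lambda_0$,

$$\mathbb E\,h_0(\theta-x)\ge\mathbb E\langle Y-\lambda_0,\theta-x\rangle=\sum_k\operatorname{Cov}(Y_k,\tau_k(Z_k))\ge\sum_k\frac{c_k}{\sqrt{a_k}}.$$

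The last step is (3). ∎

**Theorem 5.** *Let $0<\delta\le1/10$ and $T\ge\delta^{-6}H\max\{1,M/(GR)\}^2$. Then*

$$\mathcal E_T\ge(1-10\delta)\,\frac{M\omega_*}{2\sqrt T}.$$

*This holds already for affine losses in dimension $p$ whose gradients on each domain are known in advance.*

**Proof.** Choose $q^1\in Q_+$ with $\omega(q^1)\le(1+\delta)\omega_*$. Take $\lambda_0$ and $c$ from Lemma 4 for the set

$$Q'=\left\{\frac{q+\delta q^1+\delta q^\circ}{1+2\delta}:q\in Q\right\}.$$

*The instance.* Put $r=\min\{\delta,GR/M\}$ and $A=(1-2\delta)M/2$. Let $\mathcal W$ be the ball of radius $rM/G\le R$ about the origin in $\mathbb R^p$. A sample from domain $k$ is a pair $(k,y)$, where $y\in\{-1,1\}$ has mean $\tanh\theta_k$. The loss is

$$\ell(w,(k,y))=\frac M2+Ay+\frac G2\langle\lambda_0-e_k,w\rangle.$$

It is $G/\sqrt2$-Lipschitz. Its last term has absolute value at most $\delta M/\sqrt2$, so it takes values in $[0,M]$.

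The variable $x=Gw/(2A)$ ranges over a ball of radius at least $r$. In terms of $x$,

$$F(w)=\frac M2+A\langle\lambda_0,\tanh\theta\rangle+A\,h_0(\tanh\theta-x).$$

Draw the $\theta_k$ independently from $N(0,1/n_k)$, where $n_k=\delta T(q^1_k+q^\circ_k)$. Let $B$ be the event $\|\theta\|_2\le r$. We compare the learner's output $\hat x$ with the feasible point $x^*=\theta\mathbf 1_B$. By subadditivity,

$$\frac{F(\hat w)-\min F}{A}\ge h_0(\theta-\hat x)-h_0(\theta-\tanh\theta)-h_0(\tanh\theta-x^*). \tag{4}$$

*The main term.* Condition on the observations and the learner's randomness. The factors $q_{t,K_t}$ in the likelihood do not depend on $\theta$. The posterior is therefore a product measure, whose $k$th factor has negative log-density

$$V_k(u)=\frac{n_ku^2}{2}-u\sum_{t:K_t=k}y_t+T_k\log\cosh u+\text{const}.$$

In particular, $V_k''\le n_k+T_k$. Apply Lemma 4(ii) to the posterior, then Jensen's inequality, and then Lemma 4(i):

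$$\mathbb E\,h_0(\theta-\hat x)\ge\mathbb E\sum_k\frac{c_k}{\sqrt{n_k+T_k}}\ge\sum_k\frac{c_k}{\sqrt{n_k+T\bar q_k}}\ge\frac{\omega_*}{\sqrt{(1+2\delta)T}}\ge\frac{(1-\delta)\omega_*}{\sqrt T}.$$

*The remaining terms.* Markov's inequality gives $\mathbb P(B^c)\le H/(\delta Tr^2)\le\delta^3$.

Condition on $(|\theta_k|)_k$, which determines $B$. Both $\theta-\tanh\theta$ and $\tanh\theta-x^*$ then have coordinates of the form $a_k\operatorname{sign}\theta_k$, with $a_k$ fixed and

$$|a_k|\le(\delta^2/3+\mathbf 1_{B^c})\,|\theta_k|.$$

Here we used $|u-\tanh u|\le\min\{|u|,|u|^3/3\}$ and $|\tanh u|\le|u|$. By Lemma 2 and the Cauchy–Schwarz inequality, each of the last two terms of (4) has expectation at most

$$\mathbb E\big[(\delta^2/3+\mathbf 1_{B^c})h_0(\theta)\big]\le\Big(\frac{\delta^2}3+3\delta^{3/2}\Big)g(1/\sqrt n)\le\Big(\frac{\delta^2}3+3\delta^{3/2}\Big)\frac{\omega(q^1)}{\sqrt{\delta T}}\le\frac{7\delta\,\omega_*}{2\sqrt T}.$$

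The expected error is thus at least $A(1-8\delta)\omega_*/\sqrt T$, which proves the claim. ∎

### 4.2 The skewness term

The next proof is a weighted version of the classical argument that a learner cannot guess signs it has not observed.

**Theorem 6.** *If $T\ge2H\max\{1,GR/M\}^2$, then $\mathcal E_T\ge\frac15GR\sqrt{\mathfrak s_*/T}$.*

**Proof.** Fix $\lambda\in\Lambda$. Let $q^*$ minimize $\mathfrak s(\lambda\|\cdot)$ on $(Q+q^\circ)/2\subseteq Q_+$, and let $s$ be the minimum value. Since $q_k^*\ge1/(2H)$, we have $Tq^*_k\ge\max\{1,GR/M\}^2$. First-order optimality gives

$$\sum_k\frac{\lambda_k^2\,q_k}{(q_k^*)^2}\le2s\qquad\text{for all }q\in Q. \tag{5}$$

Set

$$N_k=\lceil4Tq_k^*\rceil\le5Tq_k^*,\qquad \rho_k=\frac{R\lambda_k}{q_k^*\sqrt{5Ts}},\qquad \mathcal W=\prod_k[-\rho_k,\rho_k]^{N_k}.$$

Then $\sum_kN_k\rho_k^2\le R^2$. Draw independent uniform signs $v_{k,i}$. A sample from domain $k$ is $(k,i,v_{k,i})$, with $i$ uniform in $\{1,\dots,N_k\}$. Its loss is $G(\rho_k-v_{k,i}w_{k,i})$. Since $\lambda_k^2\le sq_k^*$, the loss lies between $0$ and $2GR/\sqrt{5Tq_k^*}\le M$.

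The point $w_{k,i}=\rho_kv_{k,i}$ has zero loss on every domain, so $\min F=0$. Each unobserved sign contributes conditional expected loss $G\rho_k$, and domain $k$ has at least $N_k-T_k$ of them. By (5),

$$\mathbb EF(\hat w)\ge\mathbb EL(\hat w,\lambda)\ge G\sum_k\lambda_k\rho_k\Big(1-\frac{\bar q_k}{4q_k^*}\Big)\ge\frac{GR}{\sqrt{5Ts}}\cdot\frac s2\ge\frac{GR}5\sqrt{\frac sT}.$$

Finally, $s\ge\min_{q\in Q}\mathfrak s(\lambda\|q)$. Take the supremum over $\lambda$. ∎

For $Q=\{\bar m\}$, $\mathfrak s_*$ is exactly the parameter $\mathfrak s(\Lambda\|\bar m)$ of Mohri et al. They announce, without proof, that it appears in a generalization lower bound. Theorem 6 shows that it is unavoidable in the excess risk of every learner.

## 5 Algorithm

### 5.1 Optimization algorithm

We use the usual two-player scheme. Fix $q\in Q_+$ and $\alpha\in(0,1)$, and let $w_1$ be the projection of the origin onto $\mathcal W$. Round $t$ has four steps.

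1. Choose $\lambda_t\in\Lambda$ by one of the two rules below.
2. Choose $u_t\in Q$ with $\mathfrak s(\lambda_t\|u_t)\le\mathfrak s_*$, and sample with $q_t=\alpha u_t+(1-\alpha)q$.
3. Form the loss estimate $\xi_t=\big(\ell(w_t,z_t)-M/2\big)e_{K_t}/q_{t,K_t}$.
4. Let $w_{t+1}$ be the projection onto $\mathcal W$ of $w_t-\eta_t(\lambda_{t,K_t}/q_{t,K_t})\nabla\ell(w_t,z_t)$.

The output is $\hat w=\frac1T\sum_tw_t$.

Let $\mathbb E_t$ denote expectation given the past and $\lambda_t$. Define

$$\mu_t=\mathbb E_t\xi_t=\big(L_k(w_t)-M/2\big)_k,\qquad \mathrm{Reg}=\max_{\lambda\in\Lambda}\sum_t\langle\lambda-\lambda_t,\mu_t\rangle.$$

**Lemma 7.** *With $\eta_t=(R/G)\sqrt{\alpha/(\mathfrak s_*T)}$,*

$$\mathbb E\big[F(\hat w)-\min F\big]\le GR\sqrt{\frac{\mathfrak s_*}{\alpha T}}+\frac{\mathbb E\,\mathrm{Reg}}T.$$

**Proof.** Let $w^*$ minimize $F$. By convexity and $L(w^*,\lambda_t)\le F(w^*)$,

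$$T\big(F(\hat w)-F(w^*)\big)\le\mathrm{Reg}+\sum_t\big(L(w_t,\lambda_t)-L(w^*,\lambda_t)\big).$$

The direction in step 4 is an unbiased subgradient of $L(\cdot,\lambda_t)$. Its second moment is at most $G^2\mathfrak s(\lambda_t\|q_t)\le G^2\mathfrak s_*/\alpha$. Also, $\|w_1-w^*\|_2\le R$. Telescoping $\|w_t-w^*\|_2^2$ bounds the expectation of the sum by $R^2/(2\eta_1)+\eta_1TG^2\mathfrak s_*/(2\alpha)$. Substituting the step size finishes the proof. ∎

The vectors $\mu_t$ depend on earlier samples. We must therefore control the maximum inside the expectation, and a bound for each fixed $\lambda$ would not suffice.

### 5.2 Chained weights

We use the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1). Let $(X_\lambda)_{\lambda\in S}$ be a centered Gaussian process on a finite set, with distance $d(\lambda,\lambda')=\|X_\lambda-X_{\lambda'}\|_{L^2}$. Then there are nested partitions $\mathcal A_n$ of $S$, with $\mathcal A_0=\{S\}$ and $|\mathcal A_n|\le2^{2^n}$, such that

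$$\max_{\lambda\in S}\sum_{n\ge0}2^{n/2}\operatorname{diam}A_n(\lambda)\le C\,\mathbb E\max_{\lambda\in S}X_\lambda. \tag{6}$$

Here $A_n(\lambda)$ is the cell containing $\lambda$. We may assume that all cells are singletons from some level on.

**Theorem 8.** *For every $T\ge1$, there is a choice of $\alpha$, $q$ and a rule for $\lambda_t$ with expected error at most $C\Gamma/\sqrt T$.*

**Proof.** Take $\alpha=1/2$ and $q$ with $\omega(q)\le2\omega_*$. Let $S\subseteq\Lambda$ be a finite $\ell_1$-net of radius $GR/(M\sqrt T)$. Restricting the maximum in $\mathrm{Reg}$ to $S$ changes it by at most $GR\sqrt T$. Apply (6) to $X_\lambda=\langle\lambda,Z/\sqrt q\rangle$, for which $d(\lambda,\lambda')=\|(\lambda-\lambda')/\sqrt q\|_2$.

*The rule.* View the cells as the nodes of a tree. Each node $A$ proposes a point $x_t^A\in\operatorname{conv}A$, and $\lambda_t$ is the proposal of the root. A singleton proposes its own element. For a node $A\in\mathcal A_n$ of diameter $d_A>0$, let $\beta=2^{n/2}/(Md_A\sqrt T)$. With $B$ ranging over the children of $A$ and $P_0^B=1$, set

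$$x_t^A=\frac{\sum_BP_{t-1}^Bx_t^B}{\sum_BP_{t-1}^B},\qquad U_t^B=\beta\langle x_t^B-x_t^A,\xi_t\rangle,\qquad P_t^B=P_{t-1}^B\Big(1+U_t^B+\tfrac12(U_t^B)^2\Big).$$

The weights $P_t^B$ are always positive.

*One edge of the tree.* Put $R^B=\sum_t\langle x_t^B-x_t^A,\mu_t\rangle$. Both proposals lie in $\operatorname{conv}A$ and $q_t\ge q/2$, so

$$\mathbb E_t(U_t^B)^2\le\beta^2M^2d_A^2=2^n/T.$$

By construction, $\sum_BP^B_{t-1}U_t^B=0$. The total weight therefore grows in conditional expectation by a factor of at most $1+2^{n-1}/T$ per round. Hence

$$\mathbb EP_T^B\le2^{2^{n+1}}e^{2^{n-1}}.$$

The inequality $(1+u+u^2/2)^{-1}\le1-u+u^2/2$ gives

$$\mathbb E_t\big[P_{t-1}^B/P_t^B\big]\le\exp\big(-\mathbb E_tU_t^B+2^{n-1}/T\big).$$

Since $\sum_t\mathbb E_tU_t^B=\beta R^B$, iterating yields $\mathbb E[e^{\beta R^B}/P_T^B]\le e^{2^{n-1}}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,e^{\beta R^B/2}\le2^{2^n}e^{2^{n-1}}.$$

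*All edges.* Let $V$ be the maximum of zero and all the ratios $R^B/(2^{n/2}Md_A\sqrt T)=2^{-n}\beta R^B$. Level $n+1$ has at most $2^{2^{n+1}}$ nodes. Markov's inequality and a union bound give, for $v>6$,

$$\mathbb P(V>v)\le\sum_{n\ge0}e^{2^{n-1}(6\log2+1-v)}\le\sum_{n\ge0}e^{-2^{n-1}(v-6)}.$$

Thus $\mathbb EV\le10$.

The regret against $\lambda\in S$ is the sum of the $R^B$ along the path from the root to $\lambda$. By (6), it is at most $CVM\sqrt T\,\omega(q)$, simultaneously for all $\lambda\in S$. Lemma 7 completes the proof. ∎

### 5.3 Perturbed weights

The tree can be exponentially large. The next rule needs only one linear maximization over $\Lambda$ per round. Put

$$v=(1-\alpha)q,\qquad v_{\min}=\min_kv_k,\qquad \sigma=\frac M{2\sqrt v},\qquad n_t=\Big\lceil\frac{\log(ep)}{v_{\min}}\Big\rceil+T-t.$$

With $\Theta_t=\sum_{s\le t}\xi_s$ and a fresh standard Gaussian vector $Z^{(t)}$, choose

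$$\lambda_t\in\arg\max_{\lambda\in\Lambda}\big\langle\lambda,\ \Theta_{t-1}+\sqrt{n_t}\,\sigma Z^{(t)}\big\rangle.$$

Step 2 is a convex problem over $Q$. For on-demand sampling, its solution is $u_t=\lambda_t$.

**Theorem 9.** *This rule satisfies*

$$\mathbb E\,\mathrm{Reg}\le\frac{M\omega(q)}{\sqrt{1-\alpha}}\left(\sqrt T+\frac{C\log(ep)\log(eT)}{\sqrt{v_{\min}}}\right).$$

**Proof.** Let $b=g(\sigma)=M\omega(q)/(2\sqrt{1-\alpha})$, and define the smooth convex function $\Psi_n(x)=\mathbb E\,h(x+\sqrt n\,\sigma Z)$. We claim that, for $n=n_t$, for either sign, and for all $x,x'$ determined by the past,

$$\mathbb E_t\Psi_n(x\pm\xi_t)\le\Psi_{n+1}(x')+\langle\nabla\Psi_n(x),\,x\pm\mu_t-x'\rangle+\frac{Cb\log(ep)}{n\sqrt{v_{\min}}}. \tag{7}$$

*Proof of (7).* Let $Y=\nabla h(x+\sqrt n\,\sigma Z)\in\Lambda$, so that $\nabla\Psi_n(x)=\mathbb EY$. A Gaussian change of measure gives

$$\partial_k\Psi_n(x+a\sqrt n\,\sigma_ke_k)=\mathbb E\big[Y_ke^{aZ_k-a^2/2}\big].$$

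Differentiating in $a$, we obtain

$$\sqrt n\,\sigma_k\,\partial_k^2\Psi_n(x+a\sqrt n\,\sigma_ke_k)=\mathbb E[Y_k\,\zeta(a,Z_k)],\qquad \zeta(a,z)=(z-a)e^{az-a^2/2}.$$

Put $\bar a=(nv_{\min})^{-1/2}$. If $K_t=k$, then $\pm\xi_t=se_k$, where $q_{t,k}s^2\le\sigma_k^2$ and $|s|\le\bar a\sqrt n\,\sigma_k$. Choose $a_k\in[-\bar a,\bar a]$ to maximize the nonnegative second derivative above, and put $\zeta_k=\zeta(a_k,Z_k)$. Taylor's formula gives

$$\mathbb E_t\Psi_n(x\pm\xi_t)\le\Psi_n(x)\pm\langle\mathbb EY,\mu_t\rangle+\frac{\mathbb E\langle Y,\sigma\zeta\rangle}{2\sqrt n}. \tag{8}$$

We next replace $\zeta$ by $Z$. The coordinates of $\zeta-Z$ are independent and centered. Symmetrization and Lemma 2(a) give

$$\mathbb E\langle Y,\sigma(\zeta-Z)\rangle\le\mathbb E\,h(\sigma(\zeta-Z))\le2\,\mathbb E\|\zeta-Z\|_\infty\;\mathbb E\,h(\sigma\varepsilon).$$

By Jensen's inequality, $\mathbb E\,h(\sigma\varepsilon)\le\sqrt{\pi/2}\,b$. Since $\partial_a\zeta=((z-a)^2-1)e^{az-a^2/2}$ and $\bar a^2\log(ep)\le1$,

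$$\mathbb E\|\zeta-Z\|_\infty\le\bar a\,\mathbb E\big[(1+\|Z\|_\infty)^2e^{\bar a\|Z\|_\infty}\big]\le C\bar a\log(ep).$$

The last step uses the Cauchy–Schwarz inequality and Gaussian concentration of $\|Z\|_\infty$. Replacing $\zeta$ by $Z$ in (8) therefore costs at most the error term of (7).

Since $\Psi_n(x)=\mathbb E\langle Y,x+\sqrt n\,\sigma Z\rangle$, the right side of (8) then becomes

$$\langle\mathbb EY,x\pm\mu_t\rangle+\Big(\sqrt n+\frac1{2\sqrt n}\Big)\mathbb E\langle Y,\sigma Z\rangle.$$

Because $Y\in\Lambda$, we have both $\mathbb E\langle Y,\sigma Z\rangle\le b$ and

$$\Psi_{n+1}(x')\ge\langle\mathbb EY,x'\rangle+\sqrt{n+1}\;\mathbb E\langle Y,\sigma Z\rangle.$$

As $0\le\sqrt n+\frac1{2\sqrt n}-\sqrt{n+1}\le1/n$, (7) follows.

*Summation.* By Jensen's inequality, $\Psi_{n_T}\ge h$. Also, $\Psi_{n_0}(0)\le b(\sqrt T+\sqrt{n_T})$. Write

$$J=b\left(\sqrt T+\frac{C\log(ep)\log(eT)}{\sqrt{v_{\min}}}\right).$$

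First apply (7) with the plus sign and $x=x'=\Theta_{t-1}$. Given the rounds before $t$, the vector $\mu_t$ is fixed and $\lambda_t$ has mean $\nabla\Psi_{n_t}(\Theta_{t-1})$. Telescoping gives

$$\mathbb E\,h(\Theta_T)\le\mathbb E\sum_t\langle\lambda_t,\mu_t\rangle+J.$$

Next let $D_t=\sum_{s\le t}(\mu_s-\xi_s)$. Apply (7) with the minus sign, $x=D_{t-1}+\mu_t$ and $x'=D_{t-1}$. The inner product vanishes, so $\mathbb E\,h(D_T)\le J$.

Finally, $h(\sum_t\mu_t)\le h(\Theta_T)+h(D_T)$. Hence $\mathbb E\,\mathrm{Reg}\le2J$. ∎

## 6 Examples

In this section, $G=R=M=1$. Unless stated otherwise, $Q=\Delta_p$, so that $\mathfrak s_*=1$.

### 6.1 Bounded reweighting

Suppose each domain may receive up to twice its nominal weight $\bar m_k$ at test time.

**Proposition 10.** *Let $\bar m\in\Delta_p$ with $0<\bar m_k\le1/2$, and let $\Lambda=\{\lambda\in\Delta_p:\lambda\le2\bar m\}$. Then*

$$\omega(q)\asymp\sum_k\frac{\bar m_k}{\sqrt{q_k}},\qquad \omega_*\asymp\Big(\sum_k\bar m_k^{2/3}\Big)^{3/2}.$$

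*The choice $q_k\propto\bar m_k^{2/3}$ is optimal up to a constant.*

**Proof.** Linear programming duality gives

$$h(y)=\langle\bar m,y\rangle+\min_{\tau\in\mathbb R}\sum_k\bar m_k|y_k-\tau|. \tag{9}$$

The minimum lies between $\frac12\sum_{j,k}\bar m_j\bar m_k|y_j-y_k|$ and $\sum_k\bar m_k|y_k|$. For $y=Z/\sqrt q$ and $j\ne k$, we have $\mathbb E|y_j-y_k|\ge\mathbb E|y_k|$. This proves the first claim. The others follow from Hölder's inequality. ∎

For uniform $\bar m$, we get $\omega_*\asymp\sqrt p\asymp pR_\Lambda$. On this set, the bound (1) of Mohri et al. is already optimal.

Now let $\bar m_k\propto k^{-3/2}$, with $p$ large. The numerator of (1) is of order $p$, whereas $\Gamma\asymp(\log p)^{3/2}$.

Closing this gap requires a different sampling rule. Stochastic-AFL draws domains either uniformly or from its current mixture. All such methods are covered by $Q=\operatorname{conv}(\Lambda\cup\{\mathbf 1/p\})$. Every $q$ in this set satisfies $q_k\le C\bar m_k$ for $k\le p^{2/3}$. For this $Q$,

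$$\omega_*\ge\frac1C\sum_{k\le p^{2/3}}\sqrt{\bar m_k}\asymp p^{1/6}.$$

By Theorem 1, for $T\ge Cp^2$, every such method has worst-case error $\Omega(p^{1/6}/\sqrt T)$, however it processes its samples. The optimal error is of order $(\log p)^{3/2}/\sqrt T$.

### 6.2 Drift and the full simplex

Let $p$ be even, and let $\Lambda$ be the convex hull of the uniform distributions on windows of $p/2$ consecutive domains. Doob's inequality for the partial sums of $Z$ gives $\omega(\mathbf 1/p)\le8$, so $\Gamma\asymp1$. This set has the same radius $R_\Lambda$ and the same skewness relative to $\mathbf 1/p$ as $\{\lambda\in\Delta_p:\lambda\le2/p\}$. Their optimal coefficients nevertheless differ by a factor of order $\sqrt p$.

The function $\omega$ is convex, because $g$ is convex and nondecreasing. Uniform sampling therefore minimizes it whenever $\Lambda$ is permutation invariant. For $\Lambda=\Delta_p$ this gives $\omega_*\asymp\sqrt{p\log p}$, so the logarithm in the upper bounds of Section 2 is necessary for large $T$.

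## 7 Extensions

### 7.1 Strongly convex losses

Strong convexity removes the skewness term from the leading order, but not the width term. Let $\mathcal E_T^\gamma$ be the minimax error over instances whose loss is also $\gamma$-strongly convex.

**Theorem 11.** *For every $\gamma>0$, $\Lambda$ and $Q$,*

$$\tfrac12M\omega_*\le\liminf_{T\to\infty}\sqrt T\,\mathcal E_T^\gamma\le\limsup_{T\to\infty}\sqrt T\,\mathcal E_T^\gamma\le M\omega_*.$$

**Proof.** For the lower bound, use the construction of Theorem 5 with $\min\{R,G/(4\gamma)\}$ in place of $R$, and add $\gamma\|w\|_2^2/2$ to the loss. This adds at most $G/4$ to the Lipschitz constant and at most $\delta M/8$ to the loss, so the instance remains admissible. The learner's objective can only increase. The comparator's objective increases in expectation by at most $\gamma M^2H/(2\delta G^2T)$. Let $T\to\infty$, then $\delta\to0$.

For the upper bound, use $\eta_t=1/(\gamma t)$. The standard analysis for strongly convex losses (Hazan et al., 2007) replaces the first term in Lemma 7 by $G^2\mathfrak s_*(1+\log T)/(2\alpha\gamma T)$. Apply Theorem 9. Let $T\to\infty$, then $\alpha\to0$, and take the infimum over $q$. ∎

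### 7.2 The value of adaptive sampling

**Proposition 12.** *There is a fixed $q'\in Q_+$ such that replacing $Q$ by $\{q'\}$ multiplies $\Gamma$ by at most $C(1+GR/M)$.*

**Proof.** Fix $\lambda_0\in\Lambda$. Choose $u\in Q$ with $\mathfrak s(\lambda_0\|u)\le\mathfrak s_*$ and $q\in Q_+$ with $\omega(q)\le2\omega_*$. Put $q'=(u+q)/2$. Lemma 2(a) gives $\omega(q')\le2\sqrt2\,\omega_*$. For every $\lambda\in\Lambda$, the triangle inequality and Lemma 2(b) give

$$\sqrt{\mathfrak s(\lambda\|q')}\le\sqrt{2\mathfrak s_*}+\sqrt{2\pi}\,\omega(q').$$

Substitute both bounds into the definition of $\Gamma$. ∎

Thus, when $M\ge GR$, one sampling distribution chosen in advance attains the optimal coefficient up to a constant.

### 7.3 Small budgets

**Proposition 13.** *Let $\Lambda=\{\lambda\in\Delta_p:\lambda\le2/p\}$, $Q=\Delta_p$ and $G=R=M=1$. Then $\mathcal E_T\le CT^{-1/4}$ for all $p\ge2$ and $T\ge1$.*

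**Proof.** We use the minibatch method for conditional stochastic optimization (Hu et al., 2020). By (9), with $K$ uniform,

$$F(w)=\min_{\tau\in[0,1]}\big\{\tau+2\,\mathbb E(L_K(w)-\tau)_+\big\}.$$

Replace $L_K(w)$ by the average of $n$ independent losses from domain $K$. The expression in braces changes by at most $1/\sqrt n$. It remains convex in $(w,\tau)$ and has unbiased subgradients of norm $O(1)$. Running $\lfloor T/n\rfloor$ steps of stochastic gradient descent gives total error $O(\sqrt{n/T}+1/\sqrt n)$. Take $n=\lfloor\sqrt T\rfloor$. ∎

For this set, $\Gamma\asymp\sqrt p$ and $H=p^2$. The lower bound of Theorem 1 therefore cannot hold until $T$ is of order $H$.

## 8 Conclusion

For every target set and participation constraint, the numerator in the convergence bound of Mohri, Sivek and Suresh can be replaced by a constant multiple of (2), and by nothing of smaller order. Skewness gives the cost of gradients, and an optimally weighted Gaussian width gives the cost of being agnostic. We have not determined the exact leading constant, the minimax error for general $\Lambda$ below the threshold of Theorem 1, or whether an efficient algorithm attains the upper bound for all $T$.
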